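# A short proof that the parameter δ in Kitahara–Mizuno's bound is NP-hard to compute

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kitahara and Mizuno's bound for the simplex algorithm depends on δ, the smallest positive value that a variable takes in a basic feasible solution. Kuno, Sano and Tsuruda [8] proved that δ is NP-hard to determine. We give a proof of a few lines. For the circulations of total flow one in a directed graph, 1/δ is the length of a longest cycle, so δ tells whether the graph is Hamiltonian. The proof also shows that the problem remains NP-hard when all data are 0 or ±1.

**Key words:** Linear programming, simplex algorithm, basic feasible solutions, Hamiltonian cycle, strong NP-hardness.

## 1 Introduction

The search for a strongly polynomial-time algorithm for linear programming has motivated many bounds on the work of the simplex algorithm. In 2011, Ye [10] obtained a strongly polynomial bound for Markov decision problems with a fixed discount rate. Generalizing his argument, Kitahara and Mizuno [7] proved that, on a standard-form problem with $m$ equations, $n$ variables and an optimal solution, Dantzig's rule visits at most

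$$n\lceil (m\gamma/\delta)\log(m\gamma/\delta)\rceil$$

distinct basic feasible solutions. Here $\delta$ is the smallest and $\gamma$ the largest positive component of any basic feasible solution. Kuno, Sano and Tsuruda [8] asked whether this bound can be evaluated efficiently. They observed that $\gamma$ is easy to compute, and proved as their main theorem that finding $\delta$ is NP-hard.

Their proof, the only one we know of, starts from PARTITION. It sets up a knapsack system and a perturbed copy, transfers basic feasible solutions from the first to the second in three cases, transfers them back, and estimates their fractional components. Our aim is to prove the same theorem without any of these steps. We use a single system, whose basic feasible solutions can be written down explicitly, and read $\delta$ off the list.

The system and the description of its vertices by cycles are classical. They go back at least to the work of Dantzig, Blattner and Rao [5] on minimum ratio cycles. The earlier work closest to our argument is that of Boros, Elbassioni, Gurvich and Tiwary [3]. They describe the vertices of a weighted version of the system and use the description to prove several problems hard, among them approximating the largest support of a vertex. Borgwardt et al. [2] also use long cycles in circulation polytopes, to show that deepest-descent circuit steps are hard to approximate. Our contribution is the observation that the unweighted system settles the complexity of $\delta$. We prove the description of its vertices directly, so the only complexity result needed for the theorem is the NP-completeness of the Hamiltonian cycle problem.

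Section 2 recalls the definitions, and Section 3 proves the theorem. Section 4, which the proof does not need, treats restricted inputs and approximation.

## 2 Basic feasible solutions and the two parameters

The parameters $\delta$ and $\gamma$ depend only on the constraints of a linear program, which we write as

$$A\mathbf x=\mathbf b,\qquad \mathbf x\ge \mathbf 0, \tag{1}$$

where $A\in\mathbb Z^{m\times n}$ and $\mathbf b\in\mathbb Z^m\setminus\{\mathbf 0\}$.

### BASIC FEASIBLE SOLUTIONS

The *support* of a vector is the index set of its nonzero components. A solution $\mathbf x$ of (1) is a *basic feasible solution* if the columns of $A$ indexed by its support are linearly independent. When $A$ has full row rank, this agrees with the definition by a basis matrix, because independent columns extend to a basis. A solvable system of linear equations has a unique solution exactly when its columns are independent, so the definition can be restated as follows.

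> **(∗)** A solution $\mathbf x$ of (1) is basic if and only if it is the only solution of $A\mathbf y=\mathbf b$ that vanishes outside the support of $\mathbf x$.

In particular, deleting redundant equations does not change the basic feasible solutions. Full row rank can therefore always be arranged in polynomial time.

### THE PARAMETERS δ AND γ

Suppose that the feasible set is nonempty and bounded. Then each variable attains its maximum at a basic feasible solution. As noted in [8], we obtain $\gamma$ in polynomial time by maximizing the $n$ variables one at a time. Minimizing them need not yield $\delta$, because the minima may all be zero.

## 3 How to read a longest cycle from the value δ

A *cycle* in a directed graph will mean the arc set of a simple directed cycle. We reduce from the following problem, which Karp [6] proved NP-complete.

**DIRECTED HAMILTONIAN CYCLE**

INSTANCE: A directed graph $G=(V,E)$ without loops.

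QUESTION: Does $G$ have a cycle with $|V|$ arcs?

The problem posed in [8] is as follows.

**FINDING δ**

INPUT: The integer data $A$ and $\mathbf b$ of a system (1).

OUTPUT: A basic feasible solution of (1) having a component equal to $\delta$, if one exists.

**Theorem 3.1** *FINDING δ is NP-hard, and so is computing the value $\delta$ alone.*

*Proof.* Let $G=(V,E)$ be an instance of DIRECTED HAMILTONIAN CYCLE. We may assume that $G$ has a cycle, since this is easy to test and otherwise the answer is "no". Take one variable for each arc, and consider the system

$$
\begin{aligned}
&\sum_{e\text{ leaving }v}x_e-\sum_{e\text{ entering }v}x_e=0,\qquad v\in V,\\
&\sum_{e\in E}x_e=1,\qquad \mathbf x\ge\mathbf 0 .
\end{aligned}\tag{2}
$$

For a cycle $C$, let $\mathbf x^C$ equal $1/|C|$ on $C$ and zero elsewhere. This vector satisfies (2). We claim that the vectors $\mathbf x^C$ are exactly the basic feasible solutions.

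A solution of the equations that vanishes outside $C$ takes equal values on consecutive arcs of $C$. Its components sum to one, so it is $\mathbf x^C$. Hence $\mathbf x^C$ is basic by (∗).

Conversely, let $\mathbf x$ be a basic feasible solution. Some arc has a positive value, and whenever a positive arc enters a node, a positive arc leaves it. Following positive arcs until a node repeats, we find a cycle $C$ in the support of $\mathbf x$. Hence $\mathbf x=\mathbf x^C$ by (∗).

This proves the claim, and therefore

$$\delta=\frac1{\max\{|C| : C\text{ is a cycle of }G\}}. \tag{3}$$

Thus the answer is "yes" if and only if $\delta=1/|V|$. The system (2) is built in polynomial time, and $\delta$ is the least positive component of any output of FINDING δ, so both assertions follow. □

The same list of solutions shows that $1/\gamma$ is the length of a shortest cycle. For the system (2), the contrast between $\gamma$ and $\delta$ found in [8] is therefore the familiar contrast between shortest and longest cycles.

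## 4 Further results

### SMALL COEFFICIENTS

A reduction from PARTITION gives only weak NP-hardness. The system (2) contains no large numbers, so it gives more.

**Corollary 4.1** *Theorem 3.1 holds even if $A$ has full row rank and entries in $\{0,\pm1\}$, $\mathbf b$ is a unit coordinate vector, and the feasible set is nonempty and bounded. In particular, FINDING δ is strongly NP-hard.*

*Proof.* The feasible set of (2) lies in $[0,1]^E$, and it is nonempty because $G$ has a cycle. Delete redundant equations until the rows are independent. The equation $\sum_e x_e=1$ survives, since $\mathbf 0$ satisfies all the others. □

### APPROXIMATION

In their experiments, Kuno et al. [8] estimate $\delta$ by the least positive component of the basic feasible solutions actually generated. The equality (3) limits what any polynomial-time method of this kind can guarantee. We use the following theorem of Björklund, Husfeldt and Khanna [1]: for each fixed $\varepsilon\in(0,1)$, unless P = NP, no polynomial-time algorithm finds a cycle with at least $|V|^{\varepsilon}$ arcs in every Hamiltonian directed graph $(V,E)$.

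**Corollary 4.2** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm finds, for every system as in Corollary 4.1, a basic feasible solution with a positive component at most $m^{1-\varepsilon}\delta$.*

*Proof.* Let $G$ be Hamiltonian, and apply such an algorithm to (2) with the redundant equations deleted. The node equations sum to zero, so $m\le|V|$. Since $\delta=1/|V|$, the output is a vector $\mathbf x^C$ with $1/|C|\le |V|^{-\varepsilon}$. Its support is a cycle with at least $|V|^\varepsilon$ arcs. □

### NONDEGENERATE SYSTEMS

The system (2) is usually degenerate. The perturbed systems of [8] are not, although the theorem there makes no such claim. For readers who want this extra property, we add an independent short reduction. It combines the perturbation idea of [8] with the transportation constraints that Chandrasekaran, Kabadi and Murty [4] used to show that testing degeneracy is NP-complete.

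**Proposition 4.3** *Theorem 3.1 also holds for nondegenerate systems with $A$ totally unimodular and $\mathbf b$ given in binary.*

*Proof.* Given positive integers $a_1,\dots,a_p$ with even sum $2\beta$, PARTITION asks whether $\sum_{j\in S}a_j=\beta$ for some $S\subseteq\{1,\dots,p\}$. This problem is NP-complete [6]. Consider the feasible system

$$x_j+y_j=3a_j\quad(j=1,\dots,p),\qquad \sum_{j=1}^p x_j=3\beta+1,\qquad \mathbf x,\mathbf y\ge\mathbf 0 .$$

Its matrix is the incidence matrix of the bipartite graph $K_{2,p}$ with one row removed. It therefore has rank $p+1$ and is totally unimodular (see, e.g., [9]).

A basic feasible solution has at most $p+1$ positive components, with at least one in each pair $(x_j,y_j)$. So there is an index $r$ such that $\{x_j,y_j\}=\{0,3a_j\}$ for all $j\ne r$. Then $x_r$ and $y_r$ are integers with $x_r\equiv1$ and $y_r\equiv2\pmod 3$. Both are positive, so the system is nondegenerate, and $\delta\ge1$. A component equal to $1$ can only be $x_r$, and in that case $S=\{j\ne r: x_j>0\}$ solves PARTITION.

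Conversely, let $S$ solve PARTITION and choose $r\notin S$. Set $x_j=3a_j$ for $j\in S$, $x_r=1$, and $x_j=0$ otherwise, and let $y_j=3a_j-x_j$. This solution is feasible. It is basic by (∗), because its zeros determine every pair except the $r$th, and the equations then determine that pair too. Hence the answer is "yes" if and only if $\delta=1$. □

## References

[1] A. Björklund, T. Husfeldt and S. Khanna, Approximating longest directed paths and cycles, in *Automata, Languages and Programming (ICALP 2004)*, Lecture Notes in Computer Science 3142, Springer (2004), 222–233.

[2] S. Borgwardt, C. Brand, A. E. Feldmann and M. Koutecký, A note on the approximability of deepest-descent circuit steps, arXiv:2010.10809 (2020).

[3] E. Boros, K. Elbassioni, V. Gurvich and H. R. Tiwary, The negative cycles polyhedron and hardness of checking some polyhedral properties, *Annals of Operations Research* 188 (2011), 63–76. The description of the vertices is Theorem 1 of the preliminary version, arXiv:0801.3790.

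[4] R. Chandrasekaran, S. N. Kabadi and K. G. Murty, Some NP-complete problems in linear programming, *Operations Research Letters* 1 (1982), 101–104.

[5] G. B. Dantzig, W. O. Blattner and M. R. Rao, Finding a cycle in a graph with minimum cost to time ratio with application to a ship routing problem, in P. Rosenstiehl (ed.), *Theory of Graphs*, Dunod and Gordon and Breach (1967), 77–84.

[6] R. M. Karp, Reducibility among combinatorial problems, in R. E. Miller and J. W. Thatcher (eds.), *Complexity of Computer Computations*, Plenum (1972), 85–103.

[7] T. Kitahara and S. Mizuno, A bound for the number of different basic solutions generated by the simplex method, *Mathematical Programming* 137 (2013), 579–586.

[8] T. Kuno, Y. Sano and T. Tsuruda, Computing Kitahara–Mizuno's bound on the number of basic feasible solutions generated with the simplex algorithm, *Optimization Letters* 12 (2018), 933–943.

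[9] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley (1986).

[10] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, *Mathematics of Operations Research* 36 (2011), 593–603.
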